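\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}_\alpha}

\title{The Symmetric Eigenvalue Problem Is Geodesically Quasi-Convex up to Its First Saddle Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

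\begin{document}
\maketitle

\begin{abstract}
Let $f$ be the block Rayleigh quotient of a real symmetric matrix on the Grassmann manifold, with minimum $f^*$ and eigengap $\delta$. We prove that the sublevel set $\{f<f^*+\varepsilon\}$ is geodesically convex if and only if $\varepsilon\le\delta$, that is, all the way up to the first saddle point. On these sets $\arcsin\sqrt{(f-f^*)/\delta}$ is convex, and every convex reparametrization of $f$ is a convex function of this one. We also show that the set where the Hessian of $f$ is positive definite is itself geodesically convex. After division by a weight that does not depend on the matrix, $f-f^*$ is convex on balls whose radius does not depend on $\delta$. As an application, the Riemannian Newton method with a closed-form search at least squares the relative error $(f-f^*)/\delta$ whenever this error is below one, regardless of the dimensions and of the spread of the spectrum.
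\end{abstract}

\paragraph{Keywords:} Block Rayleigh quotient, Grassmann manifold, Quasi-convexity, Sublevel sets, Riemannian Newton method

\section{Introduction}

Let $A\in\R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. Fix $1\le k<n$ and put $\delta=\lambda_k-\lambda_{k+1}$. The leading eigenspace $\cV$, spanned by the columns of $V_\alpha=[v_1\ \cdots\ v_k]$, minimizes the block Rayleigh quotient
\[
 f(\cX)=-\Tr(X^TAX),\qquad \cX=\spn(X),\quad X^TX=I_k,
\]
over the Grassmann manifold $\Gr(n,k)$. We write $f^*$ for the minimum, $e=f-f^*$ for the error, and
\[
 \cS_\varepsilon=\{\cX\in\Gr(n,k): e(\cX)<\varepsilon\}.
\]
If $\delta>0$, the lowest critical value above $f^*$ is $f^*+\delta$. It is attained at $\spn(v_1,\dots,v_{k-1},v_{k+1})$, which we call the first saddle point.

Alimisis and Vandereycken \cite{AV} showed that $f$ is geodesically convex on a ball of radius $O(\sqrt\delta)$ around $\cV$. Outside this ball they work with \emph{weak-quasi-convexity}, an inequality that compares each point with the minimizer only. Despite its name, this property leaves open whether $f$ is quasi-convex. We therefore ask:
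\begin{quote}
\emph{Which sublevel sets of $f$ are geodesically convex? Can the non-convexity of $f$ be removed by measuring its values on a different scale?}
\end{quote}

We answer both questions completely. Call a set convex if any two of its points are joined by exactly one geodesic inside the set. Then $\cS_\varepsilon$ is convex if and only if $\varepsilon\le\delta$ (Theorem~\ref{thm:sets}). The function
\begin{equation}\label{eq:Theta}
 \Theta(\cX)=\arcsin\sqrt{e(\cX)/\delta}
\end{equation}
is convex on $\cS_\delta$, and a function of $f$ is convex there if and only if it is a convex nondecreasing function of $\Theta$ (Theorem~\ref{thm:scales}). However small the gap is, $\cS_\delta$ contains points at distance arbitrarily close to $\pi/2$ from $\cV$. These results are specific to real matrices: they fail for Hermitian ones.

Two further results complete the picture. The set where $\Hess f$ is positive definite is convex, and hence it is the unique maximal open domain of convexity of $f$ itself (Theorem~\ref{thm:C}). Without any assumption on $\delta$, an explicit weight makes $f-f^*$ convex on a ball of fixed radius (Theorem~\ref{thm:weight}).

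The inequality behind the convexity of $\Theta$ involves no smoothness constant. We use it to show that the Riemannian Newton method, followed by $k$ Rayleigh--Ritz problems of size two, satisfies
\[
 u_{t+1}\le\min\{u_t^2,\,5u_t^3\},\qquad u_t=e(\cX_t)/\delta,
\]
from every starting point in $\cS_\delta$ (Theorem~\ref{thm:newton}). This includes points where the Hessian is singular or indefinite. Appendix~\ref{app} treats the orthogonal Procrustes problem by the same method.

\section{Related work}

The closest work is \cite{AV}. For positive semidefinite $A$, its Appendix~A proves that $f$ is convex where the largest principal angle $\theta_k$ with $\cV$ satisfies $\sin^2\theta_k\le\delta/(\lambda_1+\lambda_k)$. It also refutes a gap-independent convexity claim of \cite{AS}. This ball contains $\cS_\varepsilon$ only for $\varepsilon\le\delta^2/(\lambda_1+\lambda_k)$, whereas we reach the optimal level $\delta$. The convexity of such balls, up to radius $\pi/4$, is taken there from \cite[Lemma~2]{AS}. Later work on acceleration \cite{AVV} and on the polar decomposition \cite{AVpolar} again relies on inequalities anchored at the minimizer. We are not aware of an earlier determination of the convex sublevel sets, or of the maximal domain of convexity, for $2\le k\le n-2$.

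For $k=1$, the convexity of $\cS_\delta$ is classical: the set $\{x: x^T(A-\lambda_2I)x>0\}$ is the union of two convex cones. Quasi-convex quadratic functions on the sphere are studied in \cite{FNX}, and a local convex reformulation is used for acceleration in \cite{SCB}. The cone argument needs geodesics to be projective lines, which fails for blocks. The obvious block analogue of the cone, $\{\cX: X^TAX\succ\lambda_{k+1}I\}$, is in general not convex (Section~\ref{sec:example}). The notion of an extremal convexifying scale comes from mathematical economics \cite{Debreu}.

Newton's method on $\Gr(n,k)$ and its local cubic convergence for $f$ are well known \cite{EAS,AMS}. Its basins of attraction are investigated in \cite{ASVM}. The classical quantitative conditions for refining an invariant subspace \cite{Stewart,Demmel} require the residual to be small compared with the separation of the diagonal blocks. The squared residual can be of order $(\lambda_1-\lambda_n)e$, so in general these conditions cover $\cS_\varepsilon$ only for $\varepsilon=O(\delta^2/(\lambda_1-\lambda_n))$. For $k=1$, estimates free of the spread are known: Rayleigh quotient iteration at least cubes the ratio $e/(\delta-e)$ when $e<\delta/2$; see \cite{Notay}. Theorem~\ref{thm:newton} is an estimate of this kind for every $k$ and on all of $\cS_\delta$.

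Several of our tools have precedents. The splitting of $f$ into $k$ scalar terms along a search direction is used for exact line search in \cite{ASV}. The tensor calculation in Proposition~\ref{prop:model} is an instance of the Slater--Condon rules \cite{SO}. Lemma~\ref{lem:mid} combines the classical geometry of two projections \cite{Davis} with Lyapunov's inertia argument, in the spirit of the convex invertible cones of \cite{CL}.

\section{Geodesics and flat tori of the Grassmann manifold}

The formulas in this section are standard; see \cite{EAS,AMS,BZA}. The isometry $\cX\mapsto\cX^\perp$ turns $f$, up to a constant, into the block Rayleigh quotient of $-A$ on $\Gr(n,n-k)$, which has the same gap. We therefore assume $k\le n/2$ throughout.

\paragraph{Geodesics.} Tangent vectors at $\cX=\spn(X)$ are matrices $G\in\R^{n\times k}$ with $X^TG=0$, measured in the Frobenius norm $\|\cdot\|$. Take an SVD $G=W\diag(\sigma_1,\dots,\sigma_k)Q^T$ in which all columns $w_i$ of $W$ are orthogonal to $\cX$, and let $x_i$ be the columns of $XQ$. Then
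\begin{equation}\label{eq:geo}
 \Exp_\cX(tG)=\spn\{x_i\cos(t\sigma_i)+w_i\sin(t\sigma_i): 1\le i\le k\}.
\end{equation}
Any two subspaces $\cX,\cY$ are joined by such a geodesic whose $\sigma_i$ are their principal angles $0\le\theta_1\le\dots\le\theta_k\le\pi/2$. If $\theta_k<\pi/2$, exactly one $G$ with $\|G\|_2<\pi/2$ satisfies $\Exp_\cX(G)=\cY$. It is denoted by $\Log_\cX(\cY)$ and gives the unique minimizing geodesic.

\paragraph{Convexity.} An open set $\mathcal D$ is \emph{convex} if for all $\cX,\cY\in\mathcal D$ there is exactly one geodesic $[0,1]\to\mathcal D$ from $\cX$ to $\cY$. We do not require this geodesic to be minimizing in $\Gr(n,k)$. A function is \emph{convex} on an open set if it is convex along every geodesic contained in that set.

\paragraph{Derivatives of $f$.} Complete $X$ to an orthogonal matrix $[X\ X_\perp]$ and put
\[
 H=X^TAX,\qquad K=X_\perp^TAX_\perp,\qquad R=X_\perp^TAX.
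\]
In the coordinates $G=X_\perp Z$ we have
\begin{equation}\label{eq:der}
 \grad f=-2R,\qquad \Hess f[Z]=2(ZH-KZ).
\end{equation}
The smallest eigenvalue of the Hessian is thus $2(\mu-\nu)$, where
\[
 \mu(\cX)=\lambda_{\min}(H),\qquad \nu(\cX)=\lambda_{\max}(K).
\]

\paragraph{Flat tori.} Given $k$ mutually orthogonal planes in $\R^n$, the associated \emph{torus} $\T\subset\Gr(n,k)$ consists of the subspaces spanned by one line from each plane. Let $p_i,q_i$ be orthonormal eigenvectors of the compression of $A$ to the $i$th plane, ordered so that $d_i:=p_i^TAp_i-q_i^TAq_i\ge0$. Let $X(\phi)$ have the columns $p_i\cos\phi_i+q_i\sin\phi_i$. This parametrizes $\T$ by $\phi\in(\R/\pi\mathbb Z)^k$, and
\begin{equation}\label{eq:torus}
 f=f_\T+\sum_{i=1}^k d_i\sin^2\phi_i,\qquad f_\T:=\min_\T f\ge f^*.
\end{equation}
By \eqref{eq:geo}, straight lines in $\phi$ are geodesics, and their velocities have singular values $|\dot\phi_i|$. Conversely, every geodesic is a straight line in a torus, namely that of the planes $\spn(x_i,w_i)$. In particular, any two subspaces lie on a common torus.

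We will often use the closed geodesic
\begin{equation}\label{eq:circle}
 \Gamma(t)=\spn(v_1,\dots,v_{k-1},\,v_k\cos t+v_{k+1}\sin t),\qquad e(\Gamma(t))=\delta\sin^2t.
\end{equation}

\section{Convexity properties of the block Rayleigh quotient}

\subsection{A second-order inequality}

We first show that every coordinate circle of every torus climbs at least to the level of the first saddle point. This is where we use that the problem is real.

\begin{lemma}\label{lem:height}
For every torus $\T$ and every $i$, we have $f_\T+d_i\ge f^*+\delta$.
\end{lemma}

\begin{proof}
Let $\phi_i$ run from $0$ to $\pi$, with the other coordinates equal to zero. The $i$th column of $X(\phi)$ ends at the negative of its initial value, so $\det(V_\alpha^TX(\phi))$ vanishes somewhere on the way. At that point the subspace contains a unit vector orthogonal to $\cV$, and hence $\lambda_{\min}(H)\le\lambda_{k+1}$. By Cauchy interlacing, the other eigenvalues of $H$ are at most $\lambda_1,\dots,\lambda_{k-1}$. Thus $f\ge f^*+\delta$ at that point, while \eqref{eq:torus} gives $f\le f_\T+d_i$.
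\end{proof}

The next proposition is our main tool. It holds for all $\delta\ge0$.

\begin{proposition}[Second-order inequality]\label{prop:model}
Consider a unit-speed straight line in a torus $\T$, and let $e,e',e''$ be the error and its derivatives along this line at a point $\cX$. Then there are $a,b\ge0$ such that
\begin{equation}\label{eq:ab}
 (e')^2=4ab,\qquad e''=2(b-a),
\end{equation}
and
\begin{equation}\label{eq:abbounds}
 a\le f(\cX)-f_\T\le e,\qquad b\ge\delta-e.
\end{equation}
In particular, $\Hess f\succeq2(\delta-2e)$ everywhere on $\Gr(n,k)$.
\end{proposition}

\begin{proof}
Define the unit vector
\[
 \xi(\phi)=\bigotimes_{i=1}^k\begin{bmatrix}\cos\phi_i\\ \sin\phi_i\end{bmatrix}\in(\R^2)^{\otimes k}.
\]
Let $D=f_\T I+\sum_iD_i$, where $D_i$ acts as $\diag(0,d_i)$ on the $i$th factor and as the identity on the others. The matrix $D$ is diagonal, and its two smallest eigenvalues are $f_\T$ and $f_\T+\min_id_i$.

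The vectors $\xi$ and $\xi_i:=\partial\xi/\partial\phi_i$, $1\le i\le k$, are orthonormal. By \eqref{eq:torus},
\[
 \xi^TD\xi=f,\qquad \xi^TD\xi_i=\tfrac12d_i\sin2\phi_i,\qquad \xi_i^TD\xi_i=f+d_i\cos2\phi_i .
\]
For $i\ne j$ we have $\xi_i^TD\xi_j=0$, because $\xi_i$ and $\xi_j$ are orthogonal in two factors and each term of $D$ acts on at most one factor.

Let $s=\dot\phi$ be the unit direction of the line. Then $e'=\sum_is_id_i\sin2\phi_i$ and $e''=2\sum_is_i^2d_i\cos2\phi_i$. The compression of $D$ to the orthonormal pair $\xi$, $\sum_is_i\xi_i$ is therefore
\[
 f(\cX)I_2+\begin{bmatrix}0&e'/2\\ e'/2&e''/2\end{bmatrix}.
\]
The second matrix has nonpositive determinant, so its eigenvalues can be written as $-a\le0\le b$. Its determinant and trace give \eqref{eq:ab}. Cauchy interlacing and Lemma~\ref{lem:height} give
\[
 f(\cX)-a\ge f_\T,\qquad f(\cX)+b\ge f_\T+\min_id_i\ge f^*+\delta,
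\]
which is \eqref{eq:abbounds}.
\end{proof}

\subsection{Sublevel sets and convex reparametrizations}

In this subsection we assume $\delta>0$.

\begin{proposition}\label{prop:Theta}
The function $\Theta$ in \eqref{eq:Theta} is convex on $\cS_\delta$.
\end{proposition}

\begin{proof}
Scale $A$ so that $\delta=1$, and take a unit-speed geodesic in $\cS_\delta$. Where $e>0$, differentiating $e=\sin^2\Theta$ gives
\[
 (\Theta')^2=\frac{ab}{e(1-e)},\qquad e''=\sin(2\Theta)\,\Theta''+2(1-2e)(\Theta')^2 .
\]
By Proposition~\ref{prop:model},
\begin{align*}
 \tfrac12\sin(2\Theta)\,\Theta''&=b-a-ab\Big(\frac1e-\frac1{1-e}\Big)\\
 &=b\Big(1-\frac ae\Big)+a\Big(\frac b{1-e}-1\Big)\ \ge\ 0 .
\end{align*}
The times at which the geodesic passes through $\cV$ are isolated. At such a time $\Theta$ is continuous and minimal, so its left derivative is nonpositive and its right derivative is nonnegative. Hence $\Theta$ is convex along the whole geodesic.
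\end{proof}

So far we have only considered geodesics that stay in $\cS_\delta$. We now show that they connect all pairs of points.

\begin{theorem}[Convex sublevel sets]\label{thm:sets}
For $\varepsilon>0$, the set $\cS_\varepsilon$ is convex if and only if $\varepsilon\le\delta$.
\end{theorem}

\begin{proof}
If $\varepsilon>\delta$, then $\cS_\varepsilon$ contains the closed geodesic \eqref{eq:circle} and is not convex. By Proposition~\ref{prop:Theta}, the maximum of $f$ on a geodesic segment in $\cS_\delta$ is attained at an endpoint. It therefore suffices to treat $\varepsilon=\delta$.

At a point of $\T\cap\cS_\delta$, Lemma~\ref{lem:height} gives
\[
 \sum_id_i\sin^2\phi_i<f^*+\delta-f_\T\le\min_id_i .
\]
Thus all $d_i$ are positive and $\sum_i\sin^2\phi_i<1$. The point has unique coordinates in the open cube $(-\pi/2,\pi/2)^k$, and they satisfy
\begin{equation}\label{eq:pair}
 |\phi_i|+|\phi_j|<\pi/2\qquad(i\ne j).
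\end{equation}

\emph{Existence.} Take two points of $\cS_\delta$, with coordinates $\phi,\psi$ in the cube of a common torus. Let $m<\delta$ be the larger of their errors. By \eqref{eq:torus}, the errors at $\tau\phi$ and $\tau\psi$ are at most $m$ for all $\tau\in[0,1]$. If the segment $[\tau\phi,\tau\psi]$ lies in $\cS_\delta$, then $e\le m$ on all of it. Hence the set of $\tau$ for which this segment lies in $\cS_\delta$ is closed as well as open in $[0,1]$. It contains $0$, so it contains $1$.

\emph{Uniqueness.} Consider a geodesic $[0,1]\to\cS_\delta$ from $\cX$ to $\cY$, written as in \eqref{eq:geo} with $\sigma_1\ge\sigma_2\ge\cdots$. In its torus it cannot cross the boundary of the cube, so it is a segment in the cube. By \eqref{eq:pair}, $\sigma_1+\sigma_2<\pi$, where $\sigma_2:=0$ if $k=1$. The principal angles between $\cX$ and $\cY$ are therefore $\sigma_2,\dots,\sigma_k<\pi/2$ together with the largest one, $\min\{\sigma_1,\pi-\sigma_1\}$.

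Now take two such geodesics. If both have $\sigma_1<\pi/2$, then both have velocity $\Log_\cX(\cY)$. Otherwise one of them has $\sigma_1\ge\pi/2$, and $\pi-\sigma_1>\sigma_2$ shows that the largest principal angle is simple and nonzero. For either geodesic, $x_1$ and $y_1=x_1\cos\sigma_1+w_1\sin\sigma_1$ are then the principal vectors of this angle, which are unique up to sign. So the plane $\spn(x_1,w_1)=\spn(x_1,y_1)$ is the same for both. For either geodesic, the other $k-1$ columns trace the unique minimizing geodesic from $\cX\cap x_1^\perp$ to $\cY\cap y_1^\perp$. Thus both geodesics are straight lines in one torus. They are segments in its cube with the same endpoints, so they coincide.
\end{proof}

\begin{theorem}[All convex reparametrizations]\label{thm:scales}
Let $0<\varepsilon\le\delta$ and $\varphi\colon[0,\varepsilon)\to\R$. Then $\varphi(f-f^*)$ is convex on $\cS_\varepsilon$ if and only if $\chi(s)=\varphi(\delta\sin^2s)$ is convex and nondecreasing on $[0,\arcsin\sqrt{\varepsilon/\delta}\,)$.
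\end{theorem}

\begin{proof}
We have $\varphi(e)=\chi(\Theta)$, so sufficiency follows from Proposition~\ref{prop:Theta}. Along \eqref{eq:circle}, the function equals $\chi(|t|)$ for $|t|<\arcsin\sqrt{\varepsilon/\delta}$. This is convex only if $\chi$ is convex and nondecreasing.
\end{proof}

For example, $f$ itself is convex on $\cS_\varepsilon$ if and only if $\varepsilon\le\delta/2$. Another example is $\tan^2\Theta=e/(\delta-e)$. For $k=1$, this is the ratio in which sharp estimates for eigensolvers are traditionally stated \cite{KN,Notay}. It is strongly convex with a constant that does not depend on $A$.

\begin{corollary}
On $\cS_\delta$, the Hessian of $e/(\delta-e)$ is at least $2$.
\end{corollary}

\begin{proof}
Put $g=\delta-e$, so that $b\ge g$. The second derivative of $e/g$ along a unit-speed geodesic is
\[
 \frac{2\delta}{g^2}\Big(b-a+\frac{4ab}g\Big)\ge\frac{2\delta b}{g^2}\ge2.\qedhere
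\]
\end{proof}

Above the first saddle point, convexity also fails locally, and it does so at every level.

\begin{proposition}
For every $c\in[f^*+\delta,\max f]$ there is a unit-speed geodesic along which, at some point, $f=c$, $f'=0$ and $f''\le-2\delta$. No strictly increasing function of $f$ is convex near this point.
\end{proposition}

\begin{proof}
The $k$-dimensional subspaces of $v_k^\perp$ form a connected set. It contains the first saddle point and, since $k\le n/2$, the maximizer $\spn(v_{n-k+1},\dots,v_n)$. So it contains some $\cX$ with $f(\cX)=c$. As $V_\alpha^TX$ is singular, $\cX$ contains a unit vector $x\perp\cV$. Rotating $x$ towards $v_k$ gives $f'=-2v_k^TAx=0$ and $f''=2(x^TAx-\lambda_k)\le-2\delta$. The last claim follows because a convex function has no strict local maximum.
\end{proof}

\begin{remark}
For Hermitian matrices, the subspaces between $\spn(v_1,\dots,v_{k-1})$ and $\spn(v_1,\dots,v_{k+1})$ form a totally geodesic round two-sphere in the complex Grassmannian. Its equator is a closed geodesic on which $e=\delta/2$. Hence no $\cS_\varepsilon$ with $\varepsilon>\delta/2$ is convex in the complex case.
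\end{remark}

\subsection{The maximal domain of convexity}

We return to $f$ itself and consider
\[
 \cC=\{\cX:\Hess f(\cX)\succ0\}=\{\cX:\mu(\cX)>\nu(\cX)\}.
\]
For a general function, the set where the Hessian is positive definite need not even be connected. Here the following lemma forces it to be convex.

\begin{lemma}\label{lem:mid}
Suppose that $\mu\ge\nu$ at $\cX_0$ and at $\cX_1$, and that $\theta_k(\cX_0,\cX_1)<\pi/2$. Then $\mu$ is concave and $\nu$ is convex along the minimizing geodesic from $\cX_0$ to $\cX_1$.
\end{lemma}

\begin{proof}
Let $\cM$ be the midpoint, and write the geodesic as in \eqref{eq:geo} with base point $\cM$ and $|t|\le1/2$. Let $J_j$ be the reflection that equals $I$ on $\cX_j$ and $-I$ on $\cX_j^\perp$. In the basis $x_i,w_i$ of the $i$th plane, $J_0$ and $J_1$ are
\[
 \begin{bmatrix}\cos\sigma_i&\mp\sin\sigma_i\\ \mp\sin\sigma_i&-\cos\sigma_i\end{bmatrix},\qquad \sigma_i<\pi/2,
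\]
and both equal $-I$ on the orthogonal complement of the planes. Hence $J=J_0+J_1$ leaves $\cM$ and $\cM^\perp$ invariant. It is positive definite on $\cM$ and negative definite on $\cM^\perp$. The compressions of $J_0-J_1$ to these two subspaces vanish.

Choose $c_j\in[\nu(\cX_j),\mu(\cX_j)]$. With respect to $\cX_j\oplus\cX_j^\perp$,
\[
 J_j(A-c_jI)+(A-c_jI)J_j=2\diag(H_j-c_jI,\ c_jI-K_j)\succeq0 .
\]
Put $c=(c_0+c_1)/2$ and $B=A-cI$. Adding the two inequalities gives
\[
 JB+BJ\succeq(c_0-c_1)(J_0-J_1).
\]
Let $z\in\cM$ be an eigenvector of the compression of $B$ to $\cM$, with eigenvalue $\beta$. Since $Jz\in\cM$, evaluating the last inequality at $z$ gives $2\beta\,z^TJz\ge0$, so $\beta\ge0$. Thus $\mu(\cM)\ge c$. The same argument on $\cM^\perp$ gives $\nu(\cM)\le c$. Taking first $c_j=\mu(\cX_j)$ and then $c_j=\nu(\cX_j)$, we obtain
\[
 \mu(\cM)\ge\tfrac12\big(\mu(\cX_0)+\mu(\cX_1)\big),\qquad \nu(\cM)\le\tfrac12\big(\nu(\cX_0)+\nu(\cX_1)\big).
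\]
In particular $\mu\ge\nu$ at $\cM$. By bisection and continuity, $\mu\ge\nu$ on the whole segment. The midpoint inequalities therefore hold on every subsegment, and continuity finishes the proof.
\end{proof}

\begin{theorem}[Maximal domain]\label{thm:C}
Let $\delta>0$. The set $\cC$ is convex, all geodesics in it are minimizing, and the smallest eigenvalue of $\Hess f$ is concave on it. Every open set on which $f$ is convex is contained in $\cC$.
\end{theorem}

\begin{proof}
Let $\cX_0\in\cC$ and $\mu(\cX_1)\ge\nu(\cX_1)$. We claim that $\theta_k(\cX_0,\cX_1)<\pi/2$. Otherwise there are unit vectors $x\in\cX_0\cap\cX_1^\perp$ and $y\in\cX_1\cap\cX_0^\perp$, and we get the contradiction
\[
 \mu(\cX_0)\le x^TAx\le\nu(\cX_1)\le\mu(\cX_1)\le y^TAy\le\nu(\cX_0).
\]
By Lemma~\ref{lem:mid}, $\mu-\nu$ is concave along the minimizing geodesic between any two points of $\cC$, so this geodesic stays in $\cC$. Any other geodesic between them has velocity $G$ with $\|G\|_2\ge\pi/2$. At time $\pi/(2\|G\|_2)$ it has a principal angle $\pi/2$ with its starting point, so it leaves $\cC$.

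Finally, let $f$ be convex on an open set $\mathcal D$, so that $\mu\ge\nu$ on $\mathcal D$, and let $\cX\in\mathcal D$. Since $\cV\in\cC$, we have $\theta_k(\cV,\cX)<\pi/2$. Prolong the minimizing geodesic from $\cV$ slightly beyond $\cX$, to a point of $\mathcal D$ that still satisfies this bound. Along it, $\mu-\nu$ is concave, positive at the start and nonnegative at the end. Hence it is positive at $\cX$.
\end{proof}

This also determines the optimal radius in the convexity theorem of \cite{AV}.

\begin{corollary}
The set $\cC$ contains the ball $\tan^2\theta_k(\cX,\cV)<\delta/(\lambda_1-\lambda_n)$. For $2\le k\le n-2$, the function $f$ is not convex on any larger open ball of this form.
\end{corollary}

\begin{proof}
Put $\theta=\theta_k(\cX,\cV)$. A unit vector in $\cX$ has a component of norm at most $\sin\theta$ in $\cV^\perp$, and a unit vector in $\cX^\perp$ has a component of norm at most $\sin\theta$ in $\cV$. Therefore
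\[
 \mu\ge\lambda_k\cos^2\theta+\lambda_n\sin^2\theta,\qquad \nu\le\lambda_{k+1}\cos^2\theta+\lambda_1\sin^2\theta,
\]
and $\mu-\nu\ge\delta\cos^2\theta-(\lambda_1-\lambda_n)\sin^2\theta$. For $2\le k\le n-2$, equality holds at the subspace obtained from $\cV$ by rotating $v_k$ towards $v_n$ and $v_1$ towards $v_{k+1}$, both by the angle $\theta$.
\end{proof}

\subsection{Convexity without an eigengap}

We now allow $\delta=0$. In that case the minimizers contain the closed geodesic \eqref{eq:circle}, and no sublevel set is convex. Convexity can still be restored by a weight that depends on the point but not on $A$.

\begin{theorem}[Weighted convexity]\label{thm:weight}
Fix any $\cY\in\Gr(n,k)$ and put
\[
 \omega(\cX)=1-2\sum_{i=1}^k\sin^2\theta_i(\cX,\cY).
\]
The set $\{\omega>0\}$ is convex, and $(f-f^*)/\omega$ is convex on it for every symmetric $A$.
\end{theorem}

\begin{proof}
The sum $\sum_i\sin^2\theta_i(\cX,\cY)$ is the error function of the matrix $YY^T$, whose gap is $1$. So the set is convex by Theorem~\ref{thm:sets}, and the last claim of Proposition~\ref{prop:model} gives $\omega''\le-4\omega$ along unit-speed geodesics. Put $\rho=\omega'/\omega$ and apply Proposition~\ref{prop:model} to $A$. Since $e\ge a$,
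\begin{align*}
 \omega\,(e/\omega)''&=e''-2e'\rho-e\,\omega''/\omega+2e\rho^2\\
 &\ge2(b-a)-4\sqrt{ab}\,|\rho|+4a+2a\rho^2\\
 &=2\big(\sqrt b-\sqrt a\,|\rho|\big)^2+2a\ \ge\ 0.\qedhere
\end{align*}
\end{proof}

The set $\{\omega>0\}$ contains the open Riemannian ball of radius $1/\sqrt2$ around $\cY$. If it contains a minimizer of $f$, the two functions have the same minimizers in it. Evaluating the weighted function does require knowledge of $f^*$.

The torus formula also extends weak-quasi-convexity to arbitrary pairs of points. The case $\cY=\cV$ below is the inequality of \cite[Section~4.2]{AV}. Quotients such as $\theta/\sin\theta$ are read as $1$ at $\theta=0$.

\begin{proposition}
If $\theta=\theta_k(\cX,\cY)<\pi/2$, then
\[
 \langle\grad f(\cX),-\Log_\cX(\cY)\rangle\ge\frac{2\theta}{\tan\theta}\,e(\cX)-\frac{2\theta}{\sin\theta}\sqrt{e(\cX)e(\cY)} .
\]
\end{proposition}

\begin{proof}
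Along $\Exp_\cX(t\Log_\cX(\cY))$, formula \eqref{eq:torus} reads $e=\sum_{i=0}^kr_i(t)^2$, with $r_0=\sqrt{f_\T-f^*}$ and $r_i(t)=\sqrt{d_i}\sin(\phi_i\pm t\theta_i)$. Put $\theta_0=0$. The addition formula for the sine gives
\begin{align*}
 -r_i(0)r_i'(0)&=\frac{\theta_i}{\tan\theta_i}r_i(0)^2-\frac{\theta_i}{\sin\theta_i}r_i(0)r_i(1)\\
 &\ge\frac{\theta}{\tan\theta}r_i(0)^2-\frac{\theta}{\sin\theta}|r_i(0)r_i(1)| .
\end{align*}
Sum over $i$ and use the Cauchy--Schwarz inequality.
\end{proof}

\section{Convergence of the Riemannian Newton method}

Let $\delta>0$ and $\cX\in\cS_\delta$ with $\cX\ne\cV$. We begin with two estimates obtained from the geodesic that joins $\cV$ to $\cX$. The second is a trace version of Temple's inequality \cite{Parlett}.

\begin{lemma}\label{lem:radial}
There is a geodesic through $\cX$ along which, at $\cX$, we have $e'>0$ and $2ee''\le(e')^2$. Moreover, $\|\grad f(\cX)\|^2\ge4e(\delta-e)$.
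\end{lemma}

\begin{proof}
Take a torus through $\cV$ and $\cX$. Then $f_\T=f^*$ and $d_i\ge\delta$. The minimizer has coordinates $0$, and $\cX$ has coordinates $\phi\ne0$ in the open cube. Along the segment $t\phi$ we have $e(t)=\sum_id_i\sin^2(t\phi_i)$, so $e'(1)>0$. At $t=1$,
\[
 e'-e-\tfrac12e''=\sum_id_i\big(\phi_i\sin2\phi_i-\sin^2\phi_i-\phi_i^2\cos2\phi_i\big)\ge0 .
\]
Indeed, each bracket is even in $\phi_i$, vanishes at $0$, and has derivative $2\phi_i^2\sin2\phi_i\ge0$ on $[0,\pi/2]$. If $e''\ge0$, then $(e')^2\ge(e+e''/2)^2\ge2ee''$. If $e''<0$, the inequality is trivial.

The right derivative of $\Theta$ at $t=0$ is $(\sum_id_i\phi_i^2/\delta)^{1/2}\ge\|\phi\|$. By Proposition~\ref{prop:Theta}, $\Theta'(1)\ge\|\phi\|$, and so $\|\grad\Theta(\cX)\|\ge1$. The second claim follows from $\grad f=2\sqrt{e(\delta-e)}\,\grad\Theta$.
\end{proof}

If $e'=0$ in Proposition~\ref{prop:model}, then $b\ge\delta-e>0$ forces $a=0$ and $e''>0$. Thus $\Hess f(\cX)$ is positive definite on the orthogonal complement of the gradient, and the problem
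\begin{equation}\label{eq:N}
 \kappa=\min\big\{\langle G,\Hess f(\cX)[G]\rangle:\ \langle\grad f(\cX),G\rangle=-1\big\}
\end{equation}
has a unique solution $N$. It satisfies $\Hess f[N]=-\kappa\grad f$. When the Hessian is invertible, $N$ is therefore a nonzero multiple of the usual Newton direction $X_\perp Z$, where
\begin{equation}\label{eq:sylv}
 ZH-KZ=R.
\end{equation}
When the Hessian is singular, $N$ spans its kernel. One step $\cX\mapsto\cX_+$ of the method is as follows.
\begin{enumerate}
\item Compute $N$, up to a nonzero scalar.
\item From any SVD of $N$, obtain vectors $x_i,w_i$ as in \eqref{eq:geo}.
\item Compute the leading Ritz vector $p_i$ of $A$ in each plane $\spn(x_i,w_i)$, and set $\cX_+=\spn(p_1,\dots,p_k)$.
\end{enumerate}
The method stops if it reaches $\cV$. By \eqref{eq:torus}, $\cX_+$ minimizes $f$ on a torus that contains the Newton geodesic. No step size or spectral information is needed.

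\begin{theorem}[Convergence below the first saddle point]\label{thm:newton}
Let $\delta>0$ and $f(\cX_0)<f^*+\delta$. Then the iteration is well defined, and $u_t=(f(\cX_t)-f^*)/\delta$ satisfies
\[
 u_{t+1}\le\min\{u_t^2,\,5u_t^3\}.
\]
In particular, $u_t\le u_0^{2^t}$.
\end{theorem}

\begin{proof}
Scale $A$ so that $\delta=1$, and put $u=e(\cX)\in(0,1)$ and $u_+=e(\cX_+)$.

\emph{The quadratic bound.} The number $\kappa$ is the minimum of $e''/(e')^2$ over all directions with $e'\ne0$. Lemma~\ref{lem:radial} thus gives $2\kappa\le1/u$. Apply Proposition~\ref{prop:model} to the direction $N/\|N\|$ and the torus $\T$ used by the method. Here $e'\ne0$, so $a,b>0$ and
\begin{equation}\label{eq:kappa}
 2\kappa=\frac{2e''}{(e')^2}=\frac1a-\frac1b .
\end{equation}
Since $b\ge1-u$, we get $1/a\le1/u+1/(1-u)$, that is, $a\ge u(1-u)$. As $f(\cX_+)=f_\T\le f(\cX)-a$, we conclude that
\[
 u_+\le u-u(1-u)=u^2.
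\]
In particular, $\cX_+\in\cS_\delta$.

\emph{The cubic bound.} If $u\ge1/5$, then $u^2\le5u^3$, so assume $u<1/5$. Proposition~\ref{prop:model} gives $\mu-\nu\ge1-2u>0$. After a shift of $A$, which changes neither $e$ nor the iteration, we have $H\succeq0\succeq K$. Let $Z$ solve \eqref{eq:sylv} and put
\[
 E=\langle Z,R\rangle=\Tr(ZHZ^T)+\Tr(-Z^TKZ)\ge(1-2u)\|Z\|^2 .
\]
By \eqref{eq:der}, $N=X_\perp Z/(2E)$ and $2\kappa=1/E$. Equations \eqref{eq:kappa} and \eqref{eq:abbounds} then give $1/E\ge1/u-1/(1-u)$, that is,
\[
 E\le\frac{u(1-u)}{1-2u}.
\]

Let $z_i$ be the singular values of $Z$, and consider
\[
 \cY=\spn(X+X_\perp Z)=\spn\{x_i+z_iw_i\}\in\T .
\]
Put $h_i=x_i^TAx_i-w_i^TAw_i>0$. Equation \eqref{eq:sylv} gives $w_i^TAx_i=z_ih_i$, so the Rayleigh quotient of $x_i+z_iw_i$ is $x_i^TAx_i+z_i^2h_i/(1+z_i^2)$. Hence $u_+\le e(\cY)\le u$.

In the basis $[X\ X_\perp]$, orthonormal bases of $\cY$ and $\cY^\perp$ are
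\[
 \begin{bmatrix}I\\ Z\end{bmatrix}(I+Z^TZ)^{-1/2},\qquad \begin{bmatrix}-Z^T\\ I\end{bmatrix}(I+ZZ^T)^{-1/2}.
\]
By \eqref{eq:sylv}, the off-diagonal block of $A$ at $\cY$ is
\[
 R_\cY=-(I+ZZ^T)^{-1/2}\,ZR^TZ\,(I+Z^TZ)^{-1/2},
\]
and $ZR^TZ=(ZHZ^T)Z+Z(-Z^TKZ)$. The two matrices in parentheses are positive semidefinite, and their traces add up to $E$. Therefore $\|R_\cY\|\le E\|Z\|$. The second part of Lemma~\ref{lem:radial}, which is trivial if $\cY=\cV$, now gives
\[
 (1-u)\,e(\cY)\le\|R_\cY\|^2\le\frac{E^3}{1-2u}\le\frac{u^3(1-u)^3}{(1-2u)^4}.
\]
Finally, $(1-u)^2/(1-2u)^4$ is increasing on $[0,1/5]$ and equals $400/81<5$ at $u=1/5$.
\end{proof}

\begin{remark}
The level $f^*+\delta$ in the hypothesis cannot be raised, since it contains a critical point. Step~3 cannot be replaced by a unit Newton step either: on \eqref{eq:circle} with $\pi/4<t<\pi/2$, the usual Newton direction points uphill, towards the first saddle point.
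\end{remark}

\section{An explicit example}\label{sec:example}

Let $n=2k$ and $A=\diag(I_k,0)$, so that $\delta=1$. In terms of the principal angles with $\cV$, we have $e=\sum_i\sin^2\theta_i$, $\mu=\cos^2\theta_k$ and $\nu=\sin^2\theta_k$. Hence
\[
 \cS_\delta=\Big\{\sum_i\sin^2\theta_i<1\Big\},\qquad \cC=\{\theta_k<\pi/4\}.
\]
Here Theorem~\ref{thm:C} recovers the convex ball of \cite{AS}. For $k\ge3$, neither of the two sets contains the other.

For $k=2$, we get $\cS_\delta=\{\theta_1+\theta_2<\pi/2\}$. Let $Q(t)$ be the planar rotation by the angle $t$. By \eqref{eq:geo},
\[
 t\mapsto\spn\begin{bmatrix}Q(-t)\\ Q(t)\end{bmatrix}
\]
is a closed geodesic with $\theta_1=\theta_2=\pi/4$. It lies on the boundary of $\cS_\delta$, but inside the set $\{X^TAX\succ\lambda_{k+1}I\}=\{\theta_2<\pi/2\}$, on which weak-quasi-convexity holds. That larger set is therefore not convex and carries no strictly convex function.

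\section{Conclusion and future work}

The sublevel sets of the real block Rayleigh quotient remain convex until they reach the first saddle point. Below that level, the non-convexity of $f$ comes entirely from the scalar function $\sin^2$ in the identity $f=f^*+\delta\sin^2\Theta$. The same second-order inequality gives a Newton estimate that depends on $A$ only through $(f-f^*)/\delta$.

We do not know the best constant in the cubic bound, and in particular whether $u_{t+1}\le u_t^3$ always holds. It would also be useful to allow inexact solutions of \eqref{eq:sylv}, and to find out whether convexity on $\cS_\delta$ can remove the geodesic search and the $O(\delta^{3/4})$ initialization from the accelerated method of \cite{AVV}.

\appendix

\section{The orthogonal Procrustes problem}\label{app}

Consider $h(Q)=-\Tr(B^TQ)$ on $\mathrm{SO}(n)$, $n\ge2$, with the metric induced by the Frobenius norm. Weak-quasi-convexity of this cost is studied in \cite{AVpolar}. After multiplying $B$ by rotations on both sides, we may assume that $B=\diag(s_1,\dots,s_n)$ with $s_1\ge\dots\ge s_{n-1}\ge|s_n|$. In this appendix, put $h^*=h(I)$ and $\delta=2(s_{n-1}+s_n)$.

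\begin{theorem}
Let $\delta>0$ and $u=(h-h^*)/\delta$. Any two points of $\{u<1\}$ are joined by a geodesic in this set, and $\arcsin\sqrt u$ is convex on it. At a point with $0<u<1$, minimizing $h$ over a maximal flat torus that contains the geodesic in the direction \eqref{eq:N} gives $u_+\le u^2$.
\end{theorem}

\begin{proof}
Let $Q\exp(t\Omega)$ be a geodesic. By the real Schur form of $\Omega$, it is a straight line in a maximal flat torus, formed by the products of $Q$ with rotations in $\lfloor n/2\rfloor$ fixed orthogonal planes. On this torus, $h$ is a constant plus a sum of sinusoids in the rotation angles. Writing each angle as $2\phi_i$ plus a suitable constant gives the form \eqref{eq:torus}. We rescale the metric so that the coordinates $\phi$ are Euclidean.

Next we verify Lemma~\ref{lem:height}. If $Q$ rotates by angles $\alpha_j$ in orthogonal planes with projectors $\Pi_j$, then
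\[
 h(Q)-h^*=\sum_j(1-\cos\alpha_j)\Tr(B\Pi_j),\qquad \Tr(B\Pi_j)\ge s_{n-1}+s_n=\delta/2 .
\]
So $I$ is the unique minimizer, and $h(Q)\ge h^*+\delta$ whenever $-1$ is an eigenvalue of $Q$. By the Cayley transform, the rotations without this eigenvalue form a contractible set. A coordinate circle of a torus is a translate of a full turn in one plane, which is not contractible in $\mathrm{SO}(n)$. It therefore contains a point with $h\ge h^*+\delta$, as required.

Propositions~\ref{prop:model} and~\ref{prop:Theta}, the existence part of Theorem~\ref{thm:sets}, Lemma~\ref{lem:radial} and the quadratic bound in Theorem~\ref{thm:newton} use only \eqref{eq:torus}, Lemma~\ref{lem:height} and the fact that every geodesic lies in a torus. Their proofs apply without change.
\end{proof}

\end{document}
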